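# Coresets for Diversity Maximization under Matroid Constraints, without Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity maximization under a matroid constraint asks for $k$ points of a metric space that are independent in a given matroid and as spread out as possible. Ceccarello, Pietracaprina and Pucci proved that, for five diversity functions, partition and transversal matroids admit $(1-\epsilon)$-coresets whose size depends only on $k$, $\epsilon$ and the doubling dimension, and they gave sequential, MapReduce and streaming constructions. We give a simpler proof of their result. It rests on one rule: *keep a point unless it is spanned by the nearby points already kept.* The rule uses no centers or clusters, and one analysis covers all matroids and all five diversity functions. It matches or improves the original bounds on coreset size.

## 1 Introduction

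A summary of a large dataset should consist of dissimilar items, and it must often respect side conditions such as quotas on categories. *Diversity Maximization under Matroid Constraint* (DMMC) models both requirements. Given a set $S$ of $n$ points in a metric space and a matroid on $S$, it asks for an independent set of size $k$ and maximum diversity. For large inputs, one first shrinks $S$ to a $(1-\epsilon)$-*coreset*, a subset whose optimum is at least $1-\epsilon$ times that of $S$.

The main result of Ceccarello, Pietracaprina and Pucci [3, Theorems 1–3 and 5–7] concerns the five diversity functions of Table 1. If $S$ has constant doubling dimension $D$, it provides a $(1-\epsilon)$-coreset of size $O(k\tau)$ for partition matroids and $O(k^2\tau)$ for transversal matroids, where $\tau=O((k/\epsilon)^D)$. Without knowing $D$, the coreset can be built

- sequentially, in time $O(n\tau)$;
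- in one MapReduce round, with $\ell$ reducers of memory $O(n/\ell)$, at the price of a factor $\ell$ in size;
- in one streaming pass, with memory proportional to its size.

For transversal matroids, each point is assumed to lie in $O(1)$ categories. For other matroids no size bound is given. This paper presents a short proof of the whole result, with size $O(k\tau)$ for every matroid.

### 1.1 Related work

Coresets for unconstrained diversity maximization were developed in [9] for general metrics and in [5] for doubling metrics. Constant-factor coresets under partition constraints appear in [11]. The proof in [3] clusters the input and selects delegates from each cluster, with a separate procedure for each type of matroid.

Work on the matroid center problem shows that this case distinction can be avoided. Kale [10] stores one maximal independent set around each center, and justifies this by an exchange argument [10, Lemma 3]. Pietracaprina, Pucci and Soldà adapt the argument to doubling metrics [14, Lemmas 2.1 and 3.2]; see also [4]. In [13, Fact 2] it is used to merge the independent sets of several clusters.

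The simplest proof that we can assemble from the literature substitutes these lemmas into [3], which already gives size $O(k\tau)$ for all matroids. That proof still treats the diversity functions one by one, and it still has to maintain a clustering. In a stream, this means keeping the centers separated, merging their delegate sets, following each discarded point through a sequence of centers, and checking that the merged sets are valid for the final clusters.

### 1.2 Our contribution

We simplify the proof in two ways.

First, we replace the clustering by the rule in the abstract. By construction, every point is spanned by nearby kept points, which gives accuracy. Also by construction, kept points that are close together are independent, which bounds the size. The state of the algorithm is a plain set of points, so a change of scale in a stream only requires applying the same rule to that set. This eliminates the centers, the delegate sets, the merging procedure and their invariants, as well as any use of a $k$-center approximation guarantee.

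Second, we replace the five-case estimate of [3, Lemma 1] by one averaging argument.

Several ingredients are borrowed. The average farness, the idea of comparing it with the diameter, the perturbation estimate that ends Lemma 2, and the use of the first point to estimate the diameter all come from [3]. The exchange step in Lemma 2 is that of [10, 14]. Doubling the scale goes back to [6], and feeding a summary into the next run to [7]; both are also exploited in work on matroid center. Our rule generalizes the greedy construction of a net (see [8]), which is its rank-one case, and it resembles the greedy spanner [2]. Clusters are computed only once below, to save a factor $k$ in sequential time, and there we use the construction of [14]. The coreset theorems rely only on textbook properties of matroids.

### 1.3 Organization of the paper

Section 2 fixes the notation. Section 3 introduces the rule and proves the three lemmas we need. Section 4 applies them in the three computational settings, and Section 5 concludes.

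## 2 Preliminaries

### 2.1 Matroids

Let $(S,d)$ be a metric space with $n$ points and diameter $\Delta$, and write $B(x,r)=\{y\in S: d(x,y)\le r\}$. We are given a matroid on $S$ of rank at least $k$. As in [3], all singletons are independent, and distance and independence queries take constant time. We assume $k\ge2$, since for $k=1$ every point is an optimal solution.

Declaring all sets of more than $k$ points dependent gives another matroid, the *truncation* to rank $k$. **We work in the truncation throughout.** Thus independent sets have at most $k$ points, and the feasible solutions are exactly the bases.

The *span* of $A\subseteq S$ is $\operatorname{span}(A)=\{x\in S:\operatorname{rank}(A+x)=\operatorname{rank}(A)\}$. It contains $A$ and has two standard properties [12, Section 1.4].

- **(P1)** If $A\subseteq\operatorname{span}(A')$, then $\operatorname{span}(A)\subseteq\operatorname{span}(A')$. In particular, span is monotone.
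- **(P2)** If $I$ is independent and $x\notin\operatorname{span}(I)$, then $I+x$ is an independent set of size $|I|+1$.

For $x\notin A$, deciding whether $x\in\operatorname{span}(A)$ takes $|A|+1$ queries: build a maximal independent set $I\subseteq A$ greedily, then test $I+x$.

### 2.2 Problem definition

The weight $w(G)$ of a graph on points of $S$ is the sum of the lengths of its edges. For a basis $X$, the diversity $\operatorname{div}(X)$ is the minimum weight of an *admissible* graph with vertex set $X$, as specified in Table 1.

| Problem | Admissible graphs | Number $f$ of edges |
|---|---|---|
| sum-DMMC | the complete graph | $\binom k2$ |
| star-DMMC | stars | $k-1$ |
| tree-DMMC | trees | $k-1$ |
| cycle-DMMC | Hamiltonian cycles | $k$ |
| bipartition-DMMC | copies of $K_{\lfloor k/2\rfloor,\lceil k/2\rceil}$ | $\lfloor k/2\rfloor\lceil k/2\rceil$ |

*Table 1. The five variants. For $k=2$, cycle-DMMC is tree-DMMC with the objective doubled, and we treat it as such.*

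Every admissible graph is connected, and it is either a tree or *edge-transitive*, meaning that any edge can be mapped to any other by an automorphism.

For a set $U\subseteq S$ containing a basis, let
$$\rho(U)=\max\{\operatorname{div}(X)/f:\ X\subseteq U\text{ is a basis}\}.$$
The value $\rho=\rho(S)$ is the *average farness* of [3].

### 2.3 Doubling dimension

The doubling dimension $D$ of $S$ is the least number such that every ball can be covered by at most $2^D$ balls of half its radius.

**Fact 1.** *For $\lambda\ge1$, a ball of radius $\lambda r$ can be covered by at most $(4\lambda)^D$ sets of diameter at most $r$.*

*Proof.* Halve the radius $j=\lceil\log_2(2\lambda)\rceil$ times. This gives at most $2^{jD}\le(4\lambda)^D$ balls of radius at most $r/2$. ∎

## 3 Coresets

Fix $\epsilon\in(0,1)$.

**Definition 1.** A set $T\subseteq S$ is a *$(1-\epsilon)$-coreset* if it contains a basis and $\rho(T)\ge(1-\epsilon)\rho$.

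Our errors will be small fractions of $\Delta$, so we first compare $\Delta$ with $\rho$.

**Lemma 1.** $\Delta\le 2k\rho$.

*Proof.* Let $X$ be a basis, $G$ an admissible graph attaining $\operatorname{div}(X)$, and $H$ a spanning tree of $G$. The image of $H$ under a uniformly random automorphism of $G$ has expected weight $(k-1)\,w(G)/f$. Indeed, if $G$ is a tree, the image is $G$ itself. Otherwise $G$ is edge-transitive, and each edge of $H$ is sent to a uniformly random edge of $G$. So some tree spanning $X$ weighs at most $k\rho$, and hence every basis has diameter at most $k\rho$.

Now let $p,q\in S$. Extend $\{p\}$ to a basis $X$, and augment $\{q\}$ to a basis $Y$ using points of $X$. Since $k\ge2$, the two bases intersect, so $d(p,q)\le2k\rho$. ∎

The next notion tells us which points can safely be dropped.

**Definition 2.** A set $T$ *$r$-spans* a set $U$ if $x\in\operatorname{span}(T\cap B(x,r))$ for every $x\in U$.

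The condition holds automatically for $x\in T$, and it is preserved when $T$ or $r$ grows.

**Lemma 2.** *Let $T\subseteq U\subseteq S$, where $U$ contains a basis and $T$ $r$-spans $U$. Then $T$ contains a basis and $\rho(T)\ge\rho(U)-2r$.*

*Proof.* Start with a basis $X\subseteq U$ attaining $\rho(U)$. A point $x\in X\setminus T$ is spanned by $T\cap B(x,r)$ but not by $X-x$. By (P1), some $y\in T\cap B(x,r)$ lies outside $\operatorname{span}(X-x)$. By (P2), $X-x+y$ is a basis. Replace $X$ by this basis, and repeat until $X\subseteq T$.

Points of $T$ are never replaced, so each original point moves at most once, and by at most $r$. Each pairwise distance therefore drops by at most $2r$. The weight of each admissible graph drops by at most $2rf$, and so does the minimum of these weights. ∎

### 3.1 Coreset construction

We enforce Definition 2 greedily. The input is a sequence $P$ of distinct points of $S$ and a radius $r\ge0$.

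```
Algorithm 1: Sieve(P, r)
  T ← ∅
  for each x in P, in order:
      if x ∉ span(T ∩ B(x, r)):  T ← T + x
  return T
```

**Lemma 3.** *The set $T=\mathrm{Sieve}(P,r)$ $r$-spans $P$. If $P$ can be covered by $\tau$ sets of diameter at most $r$, then $|T|\le k\tau$.*

*Proof.* Once $x$ has been processed, it lies in $\operatorname{span}(T\cap B(x,r))$, and afterwards $T$ only grows. This proves the first claim.

Let $C$ have diameter at most $r$, and list $T\cap C$ in order of insertion. When a point $x$ of this list was inserted, its predecessors were all in $T\cap B(x,r)$, so $x$ is outside their span. By (P2), $T\cap C$ is independent, whence $|T\cap C|\le k$. Summing over the cover proves the second claim. ∎

The cover appears only in the analysis; the algorithm never sees it.

**Theorem 1.** *Suppose that $S$ is covered by sets $C_1,\dots,C_\tau\subseteq S$ of diameter at most $r\le\epsilon\rho/2$. Then $\mathrm{Sieve}(S,r)$ is a $(1-\epsilon)$-coreset of size at most $k\tau$. Moreover, every subset of $S$ that contains a maximal independent subset of each $C_i$ is a $(1-\epsilon)$-coreset.*

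*Proof.* Both kinds of set $r$-span $S$: the first by Lemma 3, and the second because a maximal independent subset of $C_i$ spans $C_i$. Lemma 2 gives the accuracy, and Lemma 3 gives the size. ∎

Clusters of radius at most $\epsilon\rho/4$ satisfy the hypothesis. The last sentence of the theorem therefore also proves that the three particular selections of [3, Theorems 1–3] are coresets.

## 4 DMMC algorithms

It remains to choose $r$ without knowing $\rho$ or $D$. Put $\eta=\epsilon/(8k)$, so that Lemma 1 becomes
$$4\eta\Delta\le\epsilon\rho. \tag{1}$$
For a sequence $P$ of points of $S$ with first point $p$, let
$$r_P=\eta\max_{x\in P}d(p,x)\le\eta\Delta,$$
and let $\tau(P)$ be the least number of sets of diameter at most $r_P$ that cover $P$. Since $P\subseteq B(p,r_P/\eta)$, Fact 1 gives
$$\tau(P)\le(32k/\epsilon)^D. \tag{2}$$
On input $P$, the sequential algorithm of [3] builds clusters of radius at most $r_P/2$, hence at least $\tau(P)$ of them. The bounds of the next two theorems therefore also hold with $\tau(\cdot)$ replaced by the cluster counts of [3, Theorems 5 and 6].

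### 4.1 Sequential coreset construction

**Theorem 2.** *Let $\tau=\tau(S)\le(32k/\epsilon)^D$. For every matroid, a $(1-\epsilon)$-coreset of size at most $k\tau$ can be computed in time $O(n\tau)$.*

*Proof.* Compute $r=r_S$ in one scan. By (1) and Theorem 1, $\mathrm{Sieve}(S,r)$ is a coreset of the required accuracy and size. It takes time $O(nk\tau)$.

To save the factor $k$, cut $S$ into pieces: repeatedly pick a remaining point, and remove all remaining points within distance $r$ of it. The picked points are more than $r$ apart, so there are at most $\tau$ pieces, found in time $O(n\tau)$. Keep a maximal independent subset of each piece, built greedily with one query per point. The pieces have diameter at most $2r\le\epsilon\rho/2$, so Theorem 1 applies. ∎

### 4.2 MapReduce coreset construction

The map phase splits $S$ evenly, in any way, into $S_1,\dots,S_\ell$. Reducer $i$ outputs $\mathrm{Sieve}(S_i,r_{S_i})$, and $T$ is the union of the outputs.

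**Theorem 3.** *For every matroid, this one-round algorithm uses local memory $O(n/\ell)$ and total memory $O(n)$. It returns a $(1-\epsilon)$-coreset of size at most $k\sum_i\tau(S_i)\le\ell k(32k/\epsilon)^D$.*

*Proof.* Sieve runs in linear space, and the size bound follows from Lemma 3 and (2). The $i$-th output $\eta\Delta$-spans $S_i$, so $T$ $\eta\Delta$-spans $S$. Apply Lemma 2 and (1). ∎

### 4.3 Streaming coreset construction

In a stream $x_1,x_2,\dots,x_n$, we run Sieve with a provisional radius. When the radius proves too small, we increase it and start again, reading the kept points first.

```
Algorithm 2: StreamSieve
  r ← 0;  T ← {x₁}
  for each subsequent point x:
      if η·d(x₁, x) > 2r:
          r ← η·d(x₁, x);  T ← Sieve(T, r)
      if x ∉ span(T ∩ B(x, r)):  T ← T + x
  return T
```

**Theorem 4.** *For every matroid, StreamSieve returns in one pass a $(1-\epsilon)$-coreset of size at most $s=k(64k/\epsilon)^D$, using working memory $O(s)$.*

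*Proof.* Let $r_1,\dots,r_m$ be the successive positive values of $r$; the first is set when $x_2$ arrives. We have $r_{j+1}>2r_j$ and $r_m\le\eta\Delta$, so $\sum_j r_j\le2\eta\Delta$.

Let $P_j$ be the stretch of the stream handled with radius $r_j$, beginning with the point that sets this value. Let $T_j$ be the set $T$ at the end of that stretch, and let $T_0=\{x_1\}$. By construction,
$$T_j=\mathrm{Sieve}(T_{j-1}\text{ followed by }P_j,\ r_j).$$

*Size.* Every point read up to the end of $P_j$ lies in $B(x_1,2r_j/\eta)$. Fact 1 and Lemma 3 give $|T_j|\le k(8/\eta)^D=s$. While handling $P_j$, the algorithm stores only $x_1$, the current point, and points of $T_{j-1}\cup T_j$.

*Accuracy.* Let $U_j=T_j\cup P_{j+1}\cup\dots\cup P_m$ be the set of points not yet discarded, so that $U_0=S$ and $U_m=T_m$. By Lemma 3, $U_j$ is a subset of $U_{j-1}$ that $r_j$-spans it. Applying Lemma 2 for $j=1,\dots,m$, and then (1), we find that $T_m$ contains a basis and
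$$\rho(T_m)\ \ge\ \rho-2\sum_j r_j\ \ge\ \rho-4\eta\Delta\ \ge\ (1-\epsilon)\rho. \qquad ∎$$

In [3, Theorem 7], memory is measured against the size of the actual output. To obtain that form, keep a copy of the largest $T_j$ seen so far and return it together with $T_m$. The output is still a coreset, has at most $2s$ points, and has size proportional to the peak memory.

### 4.4 Final algorithms

Running an $\alpha$-approximation algorithm on any of these coresets $T$ gives an $\alpha(1-\epsilon)$-approximation for $S$. In particular, examining the at most $|T|^k$ subsets of size $k$ gives a $(1-\epsilon)$-approximation for each variant. For sum-DMMC, the local search of [1] achieves ratio $1/2-\gamma$ in polynomial time for any fixed $\gamma>0$. Taking $\gamma=\epsilon$ gives ratio at least $1/2-2\epsilon$, as in [3].

In MapReduce, the solution is extracted by a single reducer in a second round. For constant $D$, the choice $\ell=\lceil\sqrt{n/k}\,\rceil$ bounds the local memory of both rounds by $O(\sqrt{nk}\,(k/\epsilon)^D)$.

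## 5 Conclusions

The coreset theorems of [3] follow from two properties of one greedy rule: it discards only points that are spanned by nearby kept points, and it never keeps a dependent set of small diameter. The rule accesses the matroid only through independence queries. It therefore needs no bound on the number of categories per point, an assumption whose removal from the streaming algorithm was posed as a problem in [3].

Like the original proof, ours does not cover the minimum-distance objective, for which Lemma 1 fails, and the size bound remains exponential in $D$.
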